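\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,mathtools,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loc}{\textnormal{\textsc{Locate}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
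\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\score}{score}

\begin{document}

\title[Sparse Phase Retrieval from Spectrogram Measurements]{Inverting Spectrograms of Sparse Signals in Sublinear Time from a Nearly Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every $s$-sparse signal $\x\in\C^d$ can be reconstructed, up to a global phase, from $s\,\mathrm{polylog}(d)$ uniformly random entries of its spectrogram with a single window. One draw of the window and of the sample points serves all signals at once. The reconstruction is stable for compressible signals and tolerates adversarial noise and outliers. For $s\le\sqrt d/\mathrm{polylog}(d)$ it takes $s^2\,\mathrm{polylog}(d)=o(d)$ operations, which answers a question of Perlmutter, Merhi, Viswanathan, and Iwen. A second theorem gives polynomial-time recovery from $s\,\mathrm{polylog}(d)$ entries for all $s\le d/\mathrm{polylog}(d)$. The windows are Gaussian noise with rare bursts of large variance. The bursts reveal the support of the signal, and the background determines its values.
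\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In ptychographic imaging \cite{Rodenburg} and in audio processing \cite{GL}, one observes the magnitude of the short-time Fourier transform (STFT) of a signal but not its phase. For a signal $\x\in\C^d$ and a window $\m\in\C^d$, both indexed by $\Z_d$, the STFT is
\begin{equation*}
V_{\m}\x(k,\ell)\coloneqq\sum_{j=0}^{d-1}x_j\,m_{j-\ell}\,\mathrm e^{-2\pi\mathrm i jk/d},\qquad (k,\ell)\in\Z_d^2 .
\end{equation*}
We suppose that its magnitude is measured at only $n$ points $\lambda_i=(k_i,\ell_i)$, so that the data are
\begin{equation}\label{eq:data}
y_i=|V_{\m}\x(\lambda_i)|+\eta_i,\qquad 1\le i\le n,
\end{equation}
where $\eta\in\R^n$ is an arbitrary perturbation. The global phase of $\x$ is lost, and so errors are measured by
\[
\dist(\x,\z)\coloneqq\min_{\phi\in\R}\|\x-\mathrm e^{\mathrm i\phi}\z\|_2 .
\]

Perlmutter, Merhi, Viswanathan, and Iwen \cite{PMVI} showed that $n$ can be smaller than $d$ when the spectrum of $\x$ lies in a known band of $s$ consecutive frequencies. Their method combines aliased Wigner distribution deconvolution with angular synchronization, and it uses at least $s^2$ samples. At the end of their paper they ask for sublinear-time algorithms that recover \emph{sparse} signals, whose support is unknown, from STFT magnitudes. The purpose of this paper is to give such an algorithm, with a number of samples that is optimal up to logarithmic factors.

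There are two obstacles. The first is a quadratic barrier. Deconvolution methods solve for the lifted matrix $\x\x^*$, which has $s^2$ nonzero entries. Even for independent Gaussian measurement vectors, the standard convex and nonconvex methods use on the order of $s^2$ samples in the worst case \cite{LV,SPARTA}. The second obstacle is rigidity. The known ways around this barrier design the measurement vectors almost freely, whereas the measurement vectors of a spectrogram are all time-frequency shifts of one window. To our knowledge, the best previous sampling bound for spectrograms that covers all sparse signals is the following.

\begin{thm}[See \cite{BF}]\label{thm:BF}
Let $d$ be prime. There are a window $\m$ and a set of $\mathcal O(s^3)$ points of $\Z_d^2$ on which $|V_{\m}\x|$ determines every $s$-sparse $\x\in\C^d$ up to a global phase.
\end{thm}

\subsection{Main Results}

Let $H_s\x$ be the vector obtained by keeping the $s$ largest entries of $\x$. For $0<p<1$, we measure noise by
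\[
\|\eta\|_{(p)}\coloneqq\min\big\{\nu\ge0:\ |\eta_i|>\nu\text{ for at most }pn\text{ indices }i\big\}.
\]
This quantity ignores $pn$ arbitrarily large errors, and it is at most $\min\{\|\eta\|_\infty,\|\eta\|_2/\sqrt{pn}\}$. Our windows satisfy $\|\m\|_2\asymp\sqrt d$, so the root mean square of $|V_\m\x|$ is comparable to $\|\x\|_2$.

\begin{thm}[Sublinear-Time Recovery]\label{thm:fast}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $s\ge1$, suppose that
\[
d\ge Cs^2\log^{27}d\qquad\text{and}\qquad n\ge Cs\log^9d,
\]
and put $p=c\log^{-4}d$. There is a random window $\m\in\C^d$, whose law depends only on $d$ and $s$, such that if $\lambda_1,\dots,\lambda_n$ are drawn independently and uniformly from $\Z_d^2$, then the following holds with probability at least $1-1/d$.

For every $\x\in\C^d$, every $\eta\in\R^n$, and every integer $t\ge1$, Algorithms 1 and 2 of Section \ref{sec:rec} compute from \eqref{eq:data} a $2s$-sparse vector $\x_e$ with
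\begin{equation}\label{eq:main}
\dist(\x,\x_e)\le C\left(\|\eta\|_{(p)}+\frac{\|\x-H_s\x\|_1}{p\sqrt s}\right)+2^{-t}\|\x\|_2 ,
\end{equation}
using $\mathcal O(t\,ns\log^5d)$ operations.
\end{thm}

With the smallest admissible $n$, each bit of accuracy costs $\mathcal O(s^2\log^{14}d)$ operations. Polynomially small relative error is therefore reached in time $o(d)$ throughout the range of the theorem. Our second result shows that, if polynomial time is allowed, a nearly linear number of samples suffices for almost the whole range of $s$.

\begin{thm}[Recovery up to Nearly Linear Sparsity]\label{thm:all}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $s\ge1$, suppose that $d\ge Cs\log^6d$ and $n\ge Cs\log^{36}d$, and put $p=c\log^{-15}d$. Then there is a window with independent and identically distributed entries for which the conclusion of Theorem \ref{thm:fast} holds, with Algorithm 3 in place of Algorithm 2 and with $\mathcal O(t\,nd)$ operations.
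\end{thm}

In both theorems we count exact arithmetic operations, and we assume unit-cost access to the stored window, to the random variables that define it, and to the $d$-th roots of unity. The algorithms are not told the noise level or the size of the tail. They use randomness only to start one power iteration, which fails with probability at most $d^{-10}$ on any input. This randomness can be removed at an additional cost of $ns^2\,\mathrm{polylog}(d)$ operations.

The factor $1/p$ in \eqref{eq:main} disappears if the theorems are applied with $\lceil s/p^2\rceil$ in place of $s$. This changes only the powers of $\log d$, and it gives the usual $\ell^2/\ell^1$ bound of compressive sensing. The theorems also apply to signals with a sparse spectrum. Indeed, if hats denote the unnormalized discrete Fourier transform and $m'_j=\widehat m_{-j}$, then
\[
|V_\m\x(k,\ell)|=d^{-1}\,|V_{\m'}\widehat\x(-\ell,k)| .
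\]
In this form, Theorem \ref{thm:fast} is a sparse Fourier transform that reads only spectrogram magnitudes.

Our windows are not short. This is unavoidable for signals that are sparse in space: if $\m$ is supported on at most $d/2$ consecutive points, then the spectrogram does not see the relative phase of two spikes at distance $\lfloor d/2\rfloor$ (see also \cite[Proposition 2.3]{BF}).

The proofs do not lift the problem. We take $\m$ to be Gaussian noise whose variance is very large on a few sparse random sets, which we call bursts. The bursts carry little energy. As a result, the samples behave on sparse vectors like Gaussian measurements, and a gradient method recovers $\x$ on any small candidate support. On the other hand, a sample in which a burst falls on an undiscovered entry of $\x$ has a conspicuously large residual. Roughly speaking, this event has probability $1/s$ and a large contrast, so it can be detected with $s$ samples rather than $s^2$. Bursts of many lengths allow the undiscovered entries to be found by bisection.

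\subsection{Related Work}

Sparse recovery from STFT magnitudes was studied by Eldar et al.\ \cite{Eldar}, who demonstrated it numerically. Jaganathan, Eldar, and Hassibi \cite{JEH} proved uniqueness, up to trivial ambiguities, for most signals without long runs of zeros. The closest theorems to ours are Theorem \ref{thm:BF}, due to Bojarovska and Flinth, and the result for bandlimited signals in \cite{PMVI}. The latter has the advantage of using a short window. We know of no earlier polynomial-time algorithm that recovers all $s$-sparse signals from a number of spectrogram samples subquadratic in $s$.

More is known when the measurement vectors can be designed. Bandeira and Mixon \cite{BM} and Iwen, Viswanathan, and Wang \cite{IVW} obtained near-optimal sampling rates by first recovering linear compressive measurements and then decoding them. The scheme of \cite{IVW} can be combined with a sublinear-time decoder, and Yapar, Pohl, and Boche \cite{YPB} gave a two-stage scheme based on several masked Fourier transforms. Combinatorial designs with fast decoders appear in \cite{SUPER,LN,PhaseCode}. Several of these are faster than ours and use fewer logarithms, but their measurements are not samples of one spectrogram, and their guarantees for complex signals are for a fixed or random signal. Up to logarithmic factors, the sample size and running time in Theorem \ref{thm:fast} are those that Gilbert, Strauss, Tropp, and Vershynin \cite{GSTV} obtained for uniform $\ell^2/\ell^1$ recovery from freely designed \emph{linear} measurements.

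Several of our ingredients are borrowed. The cycle of locating, estimating, and pruning, and the grouping of entries by size, come from \cite{GSTV,CoSaMP}. Dyadic search and lossless expansion are standard tools in sketching \cite{BGIKS,CM}. Our estimation step is a variant of amplitude flow \cite{SPARTA}, with truncation in the spirit of \cite{ZCL} and a thresholded spectral initialization related to that of \cite{CFL}. It is also known that large entries of the \emph{signal} reduce the number of Gaussian samples needed \cite{WR}. What is new here is the use of a single intermittent window to create that effect for every signal, and the proof that its uniformly sampled spectrogram supports both location and estimation.

Section \ref{sec:prelim} fixes notation and collects four probabilistic lemmas. Section \ref{sec:gauss} compares spectrogram samples with Gaussian measurements. Section \ref{sec:rec} presents the algorithms and proves Theorems \ref{thm:fast} and \ref{thm:all}, and Section \ref{sec:future} lists some remaining questions.

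\section{Notation and Preliminary Results}\label{sec:prelim}

We put $L\coloneqq\lceil\log_2d\rceil$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The hypotheses of our theorems allow us to assume that $d$ exceeds any given absolute constant, and we do so throughout. We also assume that $y_i\ge0$, since replacing a negative $y_i$ by zero reduces $|\eta_i|$.

We write $\langle\uu,\vv\rangle=\sum_ju_j\overline{v_j}$ and $\|\cdot\|=\|\cdot\|_2$. The vector $\x_T$ agrees with $\x$ on $T$ and vanishes elsewhere, and $\x^\circ=\x/\|\x\|$. We let $\sgn\alpha=\alpha/|\alpha|$, with $\sgn0=1$. If $\x$ is $s$-sparse, then $\|\z-H_s\z\|\le\|\z-\x\|$, and hence
\begin{equation}\label{eq:prune}
\|\x-H_s\z\|\le2\|\x-\z\|\qquad\text{for all }\z\in\C^d .
\end{equation}
The symbol $\avg$ stands for $\frac1n\sum_{i=1}^n$, and $\E_\lambda$ is the mean over all $\lambda=(k,\ell)\in\Z_d^2$. Parseval's identity in $k$ gives
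\begin{equation}\label{eq:moyal}
\E_\lambda|V_{\vv}\uu(\lambda)|^2=d^{-1}\|\vv\|^2\|\uu\|^2\qquad\text{for all }\uu,\vv\in\C^d .
\end{equation}

All of our windows have the form
\[
m_j=\sigma_j\gamma_j,\qquad\sigma_j\ge1,
\]
where the $\gamma_j$ are independent circular complex Gaussians with $\E|\gamma_j|^2=1$. The \emph{envelope} $\sigma$, the vector $\gamma$, and the points $\lambda_i$ are independent. Until Section \ref{sec:rec} the envelope is fixed. We abbreviate
\[
a_i(\uu)\coloneqq V_\m\uu(\lambda_i)\qquad\text{and}\qquad g_i(\uu)\coloneqq V_\gamma\uu(\lambda_i).
\]
With probability $1-\mathcal O(d^{-3})$,
\begin{equation}\label{eq:gamma}
\|\gamma\|_\infty\le2\sqrt L\qquad\text{and}\qquad\big|\|\gamma\|-\sqrt d\,\big|\le C\sqrt L .
\end{equation}

To compare the magnitudes of two signals we use the function
\begin{equation}\label{eq:Delta}
\Delta(\mu,\alpha,\beta)\coloneqq\frac{2\re(\overline\alpha\beta)-\mu|\beta|^2}{|\alpha|+|\alpha-\mu\beta|},\qquad\mu\in[0,2],\quad\alpha\in\C\setminus\{0\},\quad\beta\in\C .
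\end{equation}
It is continuous, it equals $(|\alpha|-|\alpha-\mu\beta|)/\mu$ for $\mu>0$, and it equals $\re(\overline{\sgn\alpha}\,\beta)$ for $\mu=0$. In particular $|\Delta|\le|\beta|$. If $a$ is a linear functional with $a(\x)\ne0$, and $0<D\le2\|\x\|$, then
\begin{equation}\label{eq:Deltaid}
\frac{|a(\x)|-|a(\z)|}{D}=\Delta\left(\frac D{\|\x\|},\,a(\x^\circ),\,a\Big(\frac{\x-\z}D\Big)\right).
\end{equation}

The proofs of Lemmas \ref{lem:transfer}, \ref{lem:contraction}, and \ref{lem:W2} are in the appendix. The first lemma controls bounded statistics of the samples.

\begin{lem}\label{lem:transfer}
Let $1\le S\le d$. Let $\Phi$ be a family of at most $d^{10S}$ functions $\varphi:\Z_d\times\C^3\to[0,1]$, each $\Lambda$-Lipschitz in its second argument. With probability $1-\mathcal O(d^{-3})$, for every $\varphi\in\Phi$ and every triple $\uu=(\uu_1,\uu_2,\uu_3)$ of $S$-sparse vectors of norm at most one,
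\begin{align}
\big|\avg\varphi(\ell_i,a_i(\uu))-\E_\lambda\varphi(\ell,V_\m\uu(\lambda))\big|&\le C\sqrt{SL/n}+\Lambda\|\sigma\|_\infty d^{-3},\label{eq:sample}\\
\big|\E_\lambda\varphi(\ell,V_\m\uu(\lambda))-\E_\gamma\E_\lambda\varphi(\ell,V_\m\uu(\lambda))\big|&\le C\Lambda\|\sigma\|_\infty\sqrt{SL/d}.\label{eq:window}
\end{align}
Here $a_i$ and $V_\m$ act on each member of the triple. For \eqref{eq:sample} alone, the family $\Phi$ may depend on $\gamma$.
\end{lem}

The next two lemmas control unbounded statistics.

\begin{lem}\label{lem:contraction}
Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\R^N$, $N\le2d$, whose coordinates are bounded in absolute value by $B$ and have second moments at most $v$. Let $\varphi:\R\to\R$ be $1$-Lipschitz with $\varphi(0)=0$. With probability at least $1-d^{-4}$, for all $\uu\in\R^N$ with $\|\uu\|_1\le1$,
\[
\avg\varphi(\langle X_i,\uu\rangle)\le\E\varphi(\langle X,\uu\rangle)+C\big(\sqrt{vL/n}+BL/n\big).
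\]
\end{lem}

\begin{lem}[{See \cite{RV} and \cite[Theorem 12.31]{FR}}]\label{lem:RIP}
Let $\psi_0,\dots,\psi_{d-1}$ be orthonormal functions on a probability space, bounded in modulus by $B$, and let $\lambda_1,\dots,\lambda_n$ be independent samples from that space. If $0<\eps<1$ and $n\ge CB^2\eps^{-2}S\ln^4d$, then with probability at least $1-d^{-\ln^3d}$, every $S$-sparse $\uu$ satisfies $\avg|\sum_ju_j\psi_j(\lambda_i)|^2\le(1+\eps)\|\uu\|^2$.
\end{lem}

The last lemma turns finitely many such estimates into a coupling.

\begin{lem}\label{lem:W2}
For every $\eps>0$ there are $\eps'>0$ and finitely many Lipschitz functions $\varphi:\C^3\to[0,1]$ with the following property. Let $P$ be a centered circular Gaussian law on $\C^3$ whose coordinates have variance one. Let $P'$ be a probability measure such that $|\int\varphi\,dP-\int\varphi\,dP'|\le\eps'$ for each of these functions and $\int\|\cdot\|^2\,dP'\le3+\eps'$. Then there is a coupling $(Z,Z')$ of $P$ and $P'$ with $\E\|Z-Z'\|^2\le\eps^2/4$.
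\end{lem}

\section{Gaussian Comparison for Subsampled Spectrograms}\label{sec:gauss}

Let $G(\uu)=\sum_ju_j\gamma'_j$ denote an ideal Gaussian measurement, where $\gamma'$ has the same law as $\gamma$.

\begin{definition}
The sample is \emph{$(S,\eps)$-regular} if, for any three $S$-sparse unit vectors $\uu_1,\uu_2,\uu_3$, a uniform index $I\in\{1,\dots,n\}$ can be coupled with $(G(\uu_1),G(\uu_2),G(\uu_3))$ so that
\[
\E|a_I(\uu)-G(\uu)|\le\eps\qquad\text{and}\qquad\E|g_I(\uu)-G(\uu)|^2\le\eps^2\qquad\text{for }\uu\in\{\uu_1,\uu_2,\uu_3\}.
\]
\end{definition}

This is a deterministic property of $\sigma$, $\gamma$, and the points $\lambda_i$. For $\eps\le1$ it implies that
\begin{equation}\label{eq:upper}
\avg|a_i(\uu)|\le2\|\uu\|\qquad\text{for all $S$-sparse }\uu .
\end{equation}

\begin{thm}\label{thm:regular}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ such that the following holds. Suppose that
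\begin{equation}\label{eq:envelope}
\|\sigma\|_\infty^2\le S,\qquad\frac1d\sum_j(\sigma_j^2-1)\le\frac{\eps^2}{100},\qquad n\ge C_\eps SL^5,\qquad d\ge C_\eps SL .
\end{equation}
Then, with probability $1-\mathcal O(d^{-3})$, the sample is $(S,\eps)$-regular and $\|\m\|\le2\sqrt d$.
\end{thm}

\begin{proof}
We work on the event \eqref{eq:gamma} and first treat the $g_i$. For each fixed $\lambda$, the functional $V_\gamma(\cdot)(\lambda)$ has the law of $G$. Apply Lemma \ref{lem:transfer}, with the constant envelope $1$, to the functions from Lemma \ref{lem:W2}. If $C_\eps$ is large, their integrals against the empirical law of $(g_i(\uu_1),g_i(\uu_2),g_i(\uu_3))$ are within $\eps'$ of their Gaussian integrals, for all triples of $S$-sparse unit vectors.

By \eqref{eq:moyal}, the functions $\psi_j(k,\ell)=\sqrt d\,\|\gamma\|^{-1}\gamma_{j-\ell}\mathrm e^{-2\pi\mathrm ijk/d}$ are orthonormal on $\Z_d^2$, and by \eqref{eq:gamma} they are bounded by $C\sqrt L$. Lemma \ref{lem:RIP} and \eqref{eq:gamma} thus give $\avg|g_i(\uu)|^2\le1+\eps'/3$ for all $S$-sparse unit $\uu$. Lemma \ref{lem:W2} now provides a coupling in which $\E|g_I(\uu)-G(\uu)|^2\le\eps^2/4$ for each of the three vectors.

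It remains to show that $\avg|a_i(\uu)-g_i(\uu)|\le\eps/2$. Let $\mathbf b=\m-\gamma$. Since $(\sigma_j-1)^2\le\sigma_j^2-1$, the norm $\|\mathbf b\|$ has mean at most $\eps\sqrt d/10$. It is also a $\sqrt S$-Lipschitz function of $\gamma$. By Gaussian concentration, $\|\mathbf b\|\le\eps\sqrt d/8$ with probability $1-\mathcal O(d^{-3})$, and then $\|\m\|\le2\sqrt d$. Moreover $\|\mathbf b\|_\infty\le2\sqrt{SL}$.

Condition on $\gamma$, identify $\C^d$ with $\R^{2d}$, and apply Lemma \ref{lem:contraction} with $\varphi=|\cdot|$ and $\langle X,\uu\rangle=\re V_{\mathbf b}\uu(\lambda)$. We may take $v=1$ and $B=2\sqrt{SL}$. An $S$-sparse unit vector has real $\ell^1$ norm at most $\sqrt{2S}$. Using \eqref{eq:moyal} for the mean, we obtain
\[
\avg|\re V_{\mathbf b}\uu(\lambda_i)|\le\frac\eps8+C\sqrt S\left(\sqrt{\frac Ln}+\frac{\sqrt{SL}\,L}n\right)\le\frac\eps4 .
\]
The same bound for $-\mathrm i\uu$ controls the imaginary part, and the proof is complete.
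\end{proof}

\subsection{Solving for the Signal on a Candidate Support}

We say that $\x$ is \emph{$(\nu,p)$-consistent} if $\big|y_i-|a_i(\x)|\big|\le\nu$ for all but at most $pn$ indices $i$. Let $\clip_M$ be the nearest-point map from $\R$ onto $[-M,M]$. For $\z\in\C^d$ and $D>0$, define the vector $\Psi_D(\z)$ by
\[
\langle\Psi_D(\z),\vv\rangle=\avg\ \clip_{RD}\big(y_i-|a_i(\z)|\big)\,\sgn(a_i(\z))\,\overline{a_i(\vv)},\qquad\vv\in\C^d,
\]
where $R$ is the constant in the next lemma. This is a descent direction for the Huber loss of the amplitudes.

\begin{lem}\label{lem:gradient}
There are absolute constants $R\ge1$ and $\delta,\eps_0\in(0,\frac1{100})$ with the following property. Let the sample be $(S,\eps)$-regular, where $p\le\eps\le\eps_0$. Suppose that $|\supp\x\cup\supp\z|\le S$, that $\langle\z,\x\rangle$ is real, that $\h=\x-\z$ satisfies $\|\h\|\le D\le\delta\|\x\|$, and that $\x$ is $(\eps D,p)$-consistent. Let $\Pi$ be the orthogonal projection onto $\C\x$. Then
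\[
\Big\|\Big(\Psi_D(\z)-\frac{\h+\Pi\h}2\Big)_U\Big\|\le\frac D{1000}\qquad\text{whenever }|U|\le S .
\]
\end{lem}

\begin{proof}
Let $\vv$ be a unit vector supported on $U$. Take the coupling for $\x^\circ$, $\h^\circ$, and $\vv$, omitting $\h^\circ$ if $\h=0$. Put
\[
\omega=\sgn G(\x^\circ)\qquad\text{and}\qquad X=\re\big(\overline\omega\,G(\h/D)\big).
\]
All limits below are as $\eps,\delta\to0$ with $R$ fixed, and they are uniform in the remaining data.

We have $a_I(\z)/\|\x\|=a_I(\x^\circ)-(D/\|\x\|)a_I(\h/D)$, so $a_I(\z)/\|\x\|-G(\x^\circ)\to0$ in $L^1$. Since $G(\x^\circ)$ is a standard Gaussian, $\sgn a_I(\z)-\omega\to0$ in probability. The function $\Delta$ is uniformly continuous on compact subsets of $\{\alpha\ne0\}$. Hence \eqref{eq:Deltaid} and consistency show that $(y_I-|a_I(\z)|)/D-X\to0$ in probability. Because $\clip_R$ is bounded and Lipschitz, $\E|a_I(\vv)-G(\vv)|\le\eps$, and $\E|G(\vv)|^2=1$, it follows that
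\begin{equation}\label{eq:limit}
D^{-1}\re\langle\Psi_D(\z),\vv\rangle=\E\big[\clip_R(X)\,\re(\overline\omega\,G(\vv))\big]+o(1).
\end{equation}
Now $|X|\le|G(\h/D)|$, and $G(\h/D)$ has variance at most one. By the Cauchy--Schwarz inequality, we can fix $R$ so that removing $\clip_R$ changes the expectation by at most $1/2000$. We then fix $\delta$ and $\eps_0$ so that the $o(1)$ term is at most $1/2000$.

To evaluate the expectation, write $\h=\alpha\x^\circ+\h^\perp$ and $\vv=\beta\x^\circ+\vv^\perp$ with $\h^\perp,\vv^\perp$ orthogonal to $\x$. The number $\alpha$ is real. The pair $(G(\h^\perp),G(\vv^\perp))$ is circularly symmetric and independent of $G(\x^\circ)$. Therefore
\[
D\,\E\big[X\re(\overline\omega\,G(\vv))\big]=\alpha\re\beta+\tfrac12\re\langle\h^\perp,\vv^\perp\rangle=\tfrac12\re\langle\h+\Pi\h,\vv\rangle .
\]
Substituting this in \eqref{eq:limit} and taking the supremum over $\vv$ proves the lemma.
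\end{proof}

To initialize, we use the norm estimate and the quadratic form
\begin{equation}\label{eq:init}
r\coloneqq\frac{\operatorname{median}(y_1,\dots,y_n)}{\sqrt{\ln2}},\qquad Q(\vv)\coloneqq\avg\,\mathbf 1_{\{y_i>r\}}|g_i(\vv)|^2 .
\end{equation}
The form $Q$ is built from $g_i$ rather than $a_i$, which keeps the bursts from producing spurious eigenvectors.

\begin{lem}\label{lem:init}
After decreasing the absolute constant $\eps_0$, the following holds. Let the sample be $(S,\eps)$-regular with $p\le\eps\le\eps_0$, and let $\x\ne0$ be $S$-sparse and $(\eps\|\x\|,p)$-consistent. Then $\frac23\|\x\|\le r\le\frac43\|\x\|$. Suppose moreover that $|T|\le S$ and $\|\x_{T^c}\|\le2\eps\|\x\|$. If $\vv$ is a unit vector supported on $T$, and $Q(\vv)$ is at least $1-\eps$ times the maximum of $Q$ over such vectors, then $\dist(\x,r\vv)\le\delta r/4$.
\end{lem}

\begin{proof}
Let $\vv$ be any $S$-sparse unit vector, and take the coupling for $\x^\circ$ and $\vv$. As $\eps\to0$, we have $y_I/\|\x\|-|G(\x^\circ)|\to0$ in probability, uniformly in the remaining data. The variable $|G(\x^\circ)|^2$ is exponential with mean one, and so $r/\|\x\|\to1$. Consequently $\mathbf 1_{\{y_I>r\}}-\mathbf 1_{\{|G(\x^\circ)|>1\}}\to0$ in probability. Also $|g_I(\vv)|^2-|G(\vv)|^2\to0$ in $L^1$. Decomposing $\vv$ along $\x$ as in the previous proof, we find that
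\[
Q(\vv)=\E\big[\mathbf 1_{\{|G(\x^\circ)|>1\}}|G(\vv)|^2\big]+o(1)=\mathrm e^{-1}\big(1+|\langle\vv,\x^\circ\rangle|^2\big)+o(1).
\]
The unit vector $\x_T/\|\x_T\|$ gives the value $2/\mathrm e+o(1)$. A near-maximizer must therefore satisfy $|\langle\vv,\x^\circ\rangle|\to1$, and then $\dist(\x,r\vv)/r\to0$.
\end{proof}

From now on $\eps\coloneqq\eps_0$ is a fixed absolute constant.

\section{Recovery Guarantees}\label{sec:rec}

Both theorems use Algorithm 1, with different subroutines for finding the support. A \emph{locator} with parameters $(s,S,p)$ is a procedure which, given the data, an $s$-sparse vector $\z$, and a number $D>0$, always returns a set $T=\Loc(\z,D)$ with $\supp\z\subseteq T$ and $|T|\le S-s$. We require two properties for every $s$-sparse $\x$.
\begin{enumerate}
\item[(L0)] If $\z=0$, $\|\x\|\le D\le2\|\x\|$, and $\x$ is $(D,p)$-consistent, then $\|\x_{T^c}\|\le\eps D$.
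\item[(L1)] If $\dist(\x,\z)\le D\le\delta\|\x\|$ and $\x$ is $(\eps D,p)$-consistent, then $\|\x_{T^c}\|\le D/100$.
\end{enumerate}

\begin{algorithm}[H]
\caption{\textbf{Sparse Phase Retrieval from Spectrogram Samples}}
\raggedright
\textbf{Inputs}\quad The data \eqref{eq:data}, a locator with parameters $(s,S,p)$, and an integer $t$.

\textbf{Steps}
\begin{enumerate}
\item Compute $r$ from \eqref{eq:init}. If $r=0$, output $0$. Otherwise let $T=\Loc(0,3r/2)$.
\item Find a unit vector $\vv$ supported on $T$ that maximizes $Q$ up to a factor $1-\eps$, and let $\z=H_s(r\vv)$. If $T$ is empty, let $\z=0$.
\item For $q=0,\dots,t-1$, with $D_q=2^{-q-1}\delta r$:
\begin{enumerate}
\item let $T=\Loc(\z,D_q)$;
\item for $b=0,1,2,3$, replace $\z$ by $\z+\big(\Psi_{(2/3)^bD_q}(\z)\big)_T$;
\item replace $\z$ by $H_s\z$.
\end{enumerate}
\end{enumerate}
\textbf{Output}\quad $\x_e=\z$.
\end{algorithm}

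The matrix of $Q$ on $\C^T$ is positive semidefinite and can be applied in $\mathcal O(nS)$ operations. Step (2) is accomplished by $\mathcal O(L)$ power iterations from any unit vector whose inner product with a leading unit eigenvector has modulus at least $d^{-6}$. A uniformly random start has this property with probability at least $1-d^{-10}$. Alternatively, one may try all $|T|$ coordinate vectors, at least one of which has it. With the random start, Algorithm 1 uses $\mathcal O(nS(L+t))$ operations in addition to $t+1$ calls to the locator.

\begin{proposition}\label{prop:outer}
Let the sample be $(S,\eps)$-regular, and run Algorithm 1 with a locator with parameters $(s,S,p)$, where $p\le\eps$. Then every $s$-sparse, $(\nu,p)$-consistent vector $\x$ satisfies
\begin{equation}\label{eq:sparsecase}
\dist(\x,\x_e)\le C\nu+2^{-t}\|\x\| .
\end{equation}
If $s=2s'$ and the data are given by \eqref{eq:data} for an arbitrary $\x\in\C^d$, then
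\begin{equation}\label{eq:generalcase}
\dist(\x,\x_e)\le C\left(\|\eta\|_{(p/2)}+\frac{\|\x-H_{s'}\x\|_1}{p\sqrt{s'}}\right)+2^{-t}\|\x\| .
\end{equation}
\end{proposition}

\begin{proof}
Let $\z_q$ be the iterate at the start of round $q$, with $\z_t=\x_e$. By \eqref{eq:upper}, we always have $\|(\Psi_D(\z))_T\|\le2RD$. Together with \eqref{eq:prune}, this gives
\begin{equation}\label{eq:move}
\|\z_{q+1}-\z_q\|\le16RD_q
\end{equation}
whatever the data are.

Suppose first that $\nu\ge\eps\|\x\|$. By \eqref{eq:upper} and Markov's inequality, more than half of the $y_i$ are at most $8\|\x\|+\nu$. Hence $r\le C\nu$. By \eqref{eq:move}, $\|\x_e\|\le Cr$, and \eqref{eq:sparsecase} follows.

Now suppose that $\nu<\eps\|\x\|$. Lemma \ref{lem:init} gives $\|\x\|\le3r/2\le2\|\x\|$, so by (L0) the first set $T$ satisfies $\|\x_{T^c}\|\le2\eps\|\x\|$. Lemma \ref{lem:init} and \eqref{eq:prune} then give $\dist(\x,\z_0)\le D_0\le\delta\|\x\|$.

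We claim that if $\dist(\x,\z_q)\le D_q$ and $\nu\le\eps D_q/4$, then $\dist(\x,\z_{q+1})\le D_{q+1}$. By (L1), $\|\x_{T^c}\|\le D_q/100$. Consider one of the four inner steps. Its parameter $D=(2/3)^bD_q$ is at least $D_q/4$, so $\x$ is $(\eps D,p)$-consistent. Assume inductively that $\dist(\x,\z)\le D$, and rotate $\x$ so that $\langle\z,\x\rangle\ge0$. Then $\h=\x-\z$ has norm at most $D$. Since $\z$ is supported on $T$, Lemma \ref{lem:gradient} yields
\[
\big\|\x-\z-(\Psi_D(\z))_T\big\|\le\|\x_{T^c}\|+\Big\|\frac{\h-\Pi\h}2\Big\|+\frac D{1000}\le\frac D{25}+\frac D2+\frac D{1000}\le\frac23D .
\]
After four steps the error is at most $(2/3)^4D_q<D_q/4$, and \eqref{eq:prune} proves the claim.

If $\nu\le\eps D_q/4$ for all $q<t$, then $\dist(\x,\x_e)\le D_t\le2^{-t}\|\x\|$. Otherwise, let $q$ be the first round in which this inequality fails. Then $\dist(\x,\z_q)\le D_q\le4\nu/\eps$, and by \eqref{eq:move} the later rounds move the iterate by at most $32RD_q$ in total. This proves \eqref{eq:sparsecase}.

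For \eqref{eq:generalcase}, let $\mathcal E=\|\x-H_{s'}\x\|_1/\sqrt{s'}$. Sort the entries of $\x$ by decreasing modulus and cut them into blocks of length $s'$. The $\ell^2$ norm of a block is at most $1/\sqrt{s'}$ times the $\ell^1$ norm of its predecessor. Thus $\x-H_s\x$ is a sum of $s'$-sparse vectors whose norms add up to at most $\mathcal E$. It follows that $\|\x-H_s\x\|\le\mathcal E$ and, by \eqref{eq:upper}, that $\avg|a_i(\x-H_s\x)|\le2\mathcal E$. By Markov's inequality, $H_s\x$ is $(\|\eta\|_{(p/2)}+4\mathcal E/p,\ p)$-consistent. Now apply \eqref{eq:sparsecase} to $H_s\x$.
\end{proof}

It therefore suffices to construct envelopes and locators. We do this for an arbitrary sparsity $s$. The theorems follow from \eqref{eq:generalcase} when the constructions are used with $2s$ in place of $s$.

\subsection{Locating the Support in Sublinear Time}\label{sec:tree}

Let $K_0$ be a sufficiently large absolute constant, and put $\kappa=\eps^2/(400L^2)$. Let $K$ be the smallest power of two with $\kappa K\ge K_0$. Let $\rho_0$, and then $w_0$, be the largest powers of two that satisfy
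\[
\rho_0\le\frac{\eps^2}{2sKL}\qquad\text{and}\qquad\frac d{w_0}\ge\frac{K_0L}{\rho_0^2},
\]
where negative exponents are allowed. Finally, put
\[
S=2s+\frac2{\rho_0},\qquad p=\zeta^2=\frac{\eps^2}{320KL^2},\qquad\theta=2^{15}.
\]
Then $K\asymp L^2$, $S\asymp\rho_0^{-1}\asymp sL^3$, $d/w_0\asymp s^2L^7$, and $\zeta\asymp L^{-2}$. Under the hypotheses of Theorem \ref{thm:fast} we have $w_0\ge1$.

A \emph{layer} is a pair $(\rho,w)$ of powers of two with $\rho_0\le\rho\le1/K$ and $1\le w\le w_0$. There are at most $L$ densities $\rho$ and at most $L$ widths $w$. Let $N_w=\lfloor d/w\rfloor$. For each layer, draw independent Bernoulli variables $\xi_0,\dots,\xi_{N_w-1}$ with mean $\rho$, and define the subsets of $\Z_d$
\[
B_{\rho,w}=\bigcup_{q:\,\xi_q=1}[qw,(q+1)w)\qquad\text{and}\qquad B^+_{\rho,w}=B_{\rho,w}+[0,2w).
\]
The envelope for Theorem \ref{thm:fast} is given by
\begin{equation}\label{eq:sigma1}
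\sigma_j^2=1+\kappa\sum_{(\rho,w)}\rho^{-1}\mathbf 1_{B^+_{\rho,w}}(j).
\end{equation}

The \emph{cells} of width $w$ are the intervals $[qw,(q+1)w)$, $0\le q<N_w$, except that the last one is extended to $[(N_w-1)w,d)$. They partition $\Z_d$ and have fewer than $2w$ points each. If $w>1$, each is the union of two or three cells of width $w/2$. In the layer $(\rho,w)$, we say that the shift $\ell$ \emph{illuminates} cell $q$ if $qw-\ell\in B_{\rho,w}$. In that case
\begin{equation}\label{eq:bright}
\sigma_{j-\ell}^2\ge\kappa/\rho\qquad\text{for every $j$ in the cell.}
\end{equation}
For a set $J$ of cells of width $w$, let $\mathcal N_\rho(J)$ be the set of indices $i$ such that $\ell_i$ illuminates some cell of $J$.

\begin{algorithm}[H]
\caption{\textbf{Location by Bisection}}
\raggedright
\textbf{Inputs}\quad An $s$-sparse vector $\z$ and a number $D>0$.

\textbf{Steps}
\begin{enumerate}
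\item Let $E=\{i:|y_i-|a_i(\z)||>\theta D\}$. Declare all cells of width $w_0$ to be candidates.
\item For $w=w_0,w_0/2,\dots,1$:
\begin{enumerate}
\item for each density $\rho$, keep the candidates $q$ that pass the test $|\mathcal N_\rho(\{q\})\cap E|\ge n\rho/2$, or any $2^{-10}/\rho$ of them if more than that many pass;
\item if $w>1$, let the new candidates be the cells of width $w/2$ contained in a cell that was kept for some $\rho$.
\end{enumerate}
\end{enumerate}
\textbf{Output}\quad The union $T$ of $\supp\z$ and the kept cells of width one.
\end{algorithm}

We first show that different cells are illuminated by nearly disjoint sets of samples.

\begin{lem}\label{lem:expand}
Under the hypotheses of Theorem \ref{thm:fast}, with probability $1-\mathcal O(d^{-2})$ the following hold in every layer. We have $0.99\rho\le|B_{\rho,w}|/d\le1.01\rho$, and every set $J$ of at most $2^{-10}/\rho$ cells satisfies
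\begin{equation}\label{eq:expand}
0.95\,n\rho|J|\le|\mathcal N_\rho(J)|\le1.05\,n\rho|J| .
\end{equation}
Consequently, for every such $J$ and every set $F$ of sample indices,
\begin{equation}\label{eq:overlap}
|\mathcal N_\rho(J)\cap F|\ge\sum_{q\in J}|\mathcal N_\rho(\{q\})\cap F|-0.1\,n\rho|J| .
\end{equation}
\end{lem}

\begin{proof}
Fix a layer and write $B=B_{\rho,w}$. Note that $\rho^2N_w\ge K_0L/2$. The bound on $|B|$ is Chernoff's inequality. For a lag $b\ne0$, the pairs $\{q,q+b\}$ form disjoint paths, so $\sum_q\xi_q\xi_{q+b}$ splits into two sums of independent Bernoulli variables with mean $\rho^2$. By Chernoff's inequality, with probability $1-\mathcal O(d^{-3})$ this sum is at most $4\rho^2N_w$ for all $b\ne0$.

A uniform shift illuminates a given cell with probability $|B|/d$. It illuminates two distinct cells $q,q'$ with probability $|B\cap(B+\tau)|/d$, where $\tau=(q-q')w$ and $w\le|\tau|\le d-w$. The block of $B$ with index $q_1$ can meet the translate by $\tau$ of the block with index $q_2$ only if $(q_1-q_2)w$ is at distance less than $w$ from one of the two points of $(\tau+d\Z)\cap(-d,d)$. This leaves at most four values of $q_1-q_2$, none of them zero. Hence $|B\cap(B+\tau)|\le16\rho^2d$.

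By inclusion and exclusion, the probability that a uniform shift illuminates some cell of $J$ lies between $0.99\rho|J|-8\rho^2|J|^2\ge0.98\rho|J|$ and $1.01\rho|J|$. The shifts $\ell_i$ are independent and $n\rho\ge CL$. Thus, for nonempty $J$, \eqref{eq:expand} fails with probability at most $2\mathrm e^{-cn\rho|J|}\le d^{-5|J|}$. We take a union bound over $J$ and over the layers.

Finally, $\sum_{q\in J}|\mathcal N_\rho(\{q\})\cap F|-|\mathcal N_\rho(J)\cap F|$ is increasing in $F$. When $F$ contains all indices, it is at most $0.1\,n\rho|J|$ by \eqref{eq:expand}.
\end{proof}

The next lemma is the main step. It says that a sample which illuminates an undiscovered part of the signal rarely has a small residual, however small that part is compared with $\x$.

\begin{lem}\label{lem:alarm}
Under the hypotheses of Theorem \ref{thm:fast}, with probability $1-\mathcal O(d^{-2})$ the following holds for all data. Let $\x,\z$ be $s$-sparse, let $D>0$ satisfy $\|\x-\z\|\le D\le2\|\x\|$, and let $\x$ be $(D,p)$-consistent. Put $\uu=\x_{(\supp\z)^c}/D$, and let $E$ be as in Algorithm 2. In any layer $(\rho,w)$, let $J$ be a set of cells on each of which $\uu$ has squared norm at least $K\rho$. Then
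\[
|\mathcal N_\rho(J)\setminus E|\le n\big(0.1\,\rho|J|+20\zeta^2\big).
\]
\end{lem}

\begin{proof}
Fix an envelope for which $|B_{\rho,w}|\le1.01\rho d$ in all layers. We begin by constructing a Lipschitz majorant for the event that the residual is small. Let
\[
U=\big\{(\mu,\alpha,\beta)\in[0,2]\times\C^2:\ |\alpha|\le\zeta,\ \text{ or }\ |\beta|\ge\zeta^{-1},\ \text{ or }\ |\Delta(\mu,\alpha,\beta)|\le\theta+1\big\},
\]
and let $\chi=\max\{0,1-\zeta^{-4}d_U\}$, where $d_U$ is the Euclidean distance to $U$. Then $\chi$ is $\zeta^{-4}$-Lipschitz and equals one on $U$.

In the region where $|\alpha|>\zeta$ and $|\beta|<\zeta^{-1}$, the numerator in \eqref{eq:Delta} has local Lipschitz constant $\mathcal O(|\alpha|+\zeta^{-2})$. The denominator is at least $|\alpha|$ and has local Lipschitz constant $\mathcal O(\zeta^{-1})$, and $|\Delta|\le\zeta^{-1}$. So $\Delta$ has local Lipschitz constant $\mathcal O(\zeta^{-3})$ there. Suppose that $\chi>0$ at a point with $|\alpha|\ge2\zeta$ and $|\beta|\le(2\zeta)^{-1}$. This point is joined to $U$ by a segment of length less than $\zeta^4$, and the segment stays in the region. At its other end we must have $|\Delta|\le\theta+1$. Since $\zeta$ is small, we conclude that
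\begin{equation}\label{eq:chi}
\chi(\mu,\alpha,\beta)>0\quad\Longrightarrow\quad|\alpha|<2\zeta,\ \text{ or }\ |\beta|>(2\zeta)^{-1},\ \text{ or }\ |\Delta(\mu,\alpha,\beta)|\le\theta+2 .
\end{equation}

Let $W_J(\ell)$ be the indicator of the event that $\ell$ illuminates a cell of $J$, and put
\[
\mu=D/\|\x\|,\qquad\alpha(\lambda)=V_\m\x^\circ(\lambda),\qquad\beta(\lambda)=V_\m(\x-\z)(\lambda)/D .
\]
If $i\notin E$ and $|y_i-|a_i(\x)||\le D$, then $(\mu,\alpha(\lambda_i),\beta(\lambda_i))\in U$ by \eqref{eq:Deltaid}. Hence
\begin{equation}\label{eq:count}
n^{-1}|\mathcal N_\rho(J)\setminus E|\le p+\avg W_J(\ell_i)\,\chi(\mu,\alpha(\lambda_i),\beta(\lambda_i)).
\end{equation}

We apply Lemma \ref{lem:transfer}, with sparsity $2s$, to the functions $W_J(\ell)\chi(\mu',\alpha,\beta)$. Here the layer is arbitrary, $J$ runs over all sets of at most $s$ cells, and $\mu'$ runs over $[0,2]\cap d^{-1}\Z$. There are at most $d^{10s}$ such functions. By \eqref{eq:sigma1}, $\|\sigma\|_\infty^2\le1+2\kappa L/\rho_0\le CsL^2$. Including the effect of rounding $\mu$ to $\mu'$, the average in \eqref{eq:count} differs from $\E_\lambda\E_\gamma[W_J\chi]$ by at most
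\[
C\sqrt{\frac{sL}n}+C\zeta^{-4}\sqrt{\frac{s^2L^3}d}\le\zeta^2 .
\]
The last inequality is where we need $n\ge CsL^9$ and $d\ge Cs^2L^{27}$. The estimate holds simultaneously for all $\x$, $\z$, $D$, and $J$, and these are held fixed in the expectation.

It remains to bound the expectation, using \eqref{eq:chi}. For fixed $\lambda$, the Gaussian $\alpha$ has variance at least one, so $|\alpha|<2\zeta$ has probability at most $4\zeta^2$. By \eqref{eq:moyal}, $\E_\lambda\E_\gamma|\beta|^2\le d^{-1}\sum_j\sigma_j^2\le1+4\kappa L^2\le2$, so $|\beta|>(2\zeta)^{-1}$ has probability at most $8\zeta^2$. Finally, fix $\lambda$ with $W_J(\ell)=1$. By \eqref{eq:Deltaid},
\[
\Delta(\mu,\alpha,\beta)=\big|V_\m\uu(\lambda)+D^{-1}V_\m\x_{\supp\z}(\lambda)\big|-D^{-1}|V_\m\z(\lambda)| .
\]
The Gaussian $V_\m\uu(\lambda)$ is independent of the other two transforms, because it involves different entries of $\gamma$. By \eqref{eq:bright}, its variance is at least $\kappa K\ge K_0$.

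The modulus of a circular Gaussian of variance one, translated by a number of modulus $A$, has density
\[
2t\,\mathrm e^{-t^2-A^2}I_0(2tA)\le\frac{Ct\,\mathrm e^{-(t-A)^2}}{\sqrt{1+tA}}\le C,\qquad t\ge0,
\]
where $I_0$ is the modified Bessel function. Conditioning on the other two transforms, we see that $|\Delta|\le\theta+2$ has probability at most $C\theta/\sqrt{K_0}$. We choose $K_0$ so that this is at most $0.09$. Since $\E_\lambda W_J\le1.01\rho|J|$, we obtain $\E_\lambda\E_\gamma[W_J\chi]\le0.1\rho|J|+12\zeta^2$. The lemma now follows from \eqref{eq:count}.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:fast}]
We have $\|\sigma\|_\infty^2\le1+2\kappa L/\rho_0\le S$. Since $|B^+_{\rho,w}|\le3|B_{\rho,w}|$, the size bounds in Lemma \ref{lem:expand} give $d^{-1}\sum_j(\sigma_j^2-1)\le4\kappa L^2=\eps^2/100$. So \eqref{eq:envelope} holds. With probability at least $1-1/d$, the conclusions of Theorem \ref{thm:regular} and Lemmas \ref{lem:expand} and \ref{lem:alarm} are therefore all valid. We show that Algorithm 2 is then a locator with parameters $(s,S,p)$.

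At most $\sum_\rho2^{-10}/\rho\le1/\rho_0$ cells are kept at each width, so $|T|\le S-s$. Let $\x$ be $s$-sparse and $(D,p)$-consistent, with $\dist(\x,\z)\le D\le2\|\x\|$. We will prove that $\|\x_{T^c}\|\le\eps D$, which gives both (L0) and (L1). Rotate $\x$ so that $\|\x-\z\|\le D$, and let $\uu$ be as in Lemma \ref{lem:alarm}. Then $\|\uu\|\le1$. By the \emph{mass} of a set we mean the squared norm of $\uu$ on that set.

First, no candidate that passes a test is discarded. Apart from $pn$ indices, $i\in E$ implies $|a_i(\x-\z)|>(\theta-1)D$. Hence, by \eqref{eq:upper},
\[
|E|/n\le p+2/(\theta-1)<0.4\cdot2^{-10}.
\]
If $2^{-10}/\rho$ cells of one width passed the test at density $\rho$, then \eqref{eq:overlap} would give $|E|/n\ge0.4\cdot2^{-10}$, a contradiction.

Next, the heavy cells that fail their test have little total mass. In the layer $(\rho,w)$, let $J_{\rho,w}$ be the set of cells that have mass in $[K\rho,2K\rho)$ and fail the test. Then $|J_{\rho,w}|\le1/(K\rho)\le2^{-10}/\rho$. By \eqref{eq:expand}, each of these cells is illuminated by at least $0.45\,n\rho$ samples outside $E$. Combining \eqref{eq:overlap} with Lemma \ref{lem:alarm}, we get
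\[
0.35\,\rho|J_{\rho,w}|\le n^{-1}|\mathcal N_\rho(J_{\rho,w})\setminus E|\le0.1\,\rho|J_{\rho,w}|+20\zeta^2 .
\]
Thus $\rho|J_{\rho,w}|\le80\zeta^2$, and the cells of $J_{\rho,w}$ have total mass at most $160K\zeta^2$.

Every point outside $T$ lies in a cell that was a candidate but was not kept, and that therefore failed all of its tests. The intervals $[K\rho,2K\rho)$ cover $[K\rho_0,1]$, so this cell either belongs to some $J_{\rho,w}$ or has mass less than $K\rho_0$. At each width, at most $s$ cells have positive mass. Consequently
\[
\|\x_{T^c}\|^2/D^2\le LsK\rho_0+160KL^2\zeta^2\le\eps^2 .
\]
So Algorithm 2 is a locator, and Proposition \ref{prop:outer} gives \eqref{eq:main}.

It remains to count operations. Finding $E$ costs $\mathcal O(ns)$. At each width $w<w_0$ there are at most $3/\rho_0$ candidates, and one test costs $\mathcal O(n)$. These widths cost $\mathcal O(nL^2/\rho_0)=\mathcal O(nsL^5)$ in total. At width $w=w_0$ we test all cells at once. Extend $\xi$ by zero to $\Z$. For $0\le\ell<d$, the indicator that $\ell$ illuminates cell $q$ equals
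\[
\xi_{q-\lceil\ell/w\rceil}+\xi_{q+\lfloor(d-\ell)/w\rfloor}.
\]
The counts $|\mathcal N_\rho(\{q\})\cap E|$ are therefore the sum of two convolutions of $\xi$ with histograms of the shifts $\ell_i$, $i\in E$. These sequences have length $\mathcal O(d/w_0)=\mathcal O(s^2L^7)$. With the fast Fourier transform, all densities together cost $\mathcal O(nL+s^2L^9)$. One call to Algorithm 2 thus costs $\mathcal O(nsL^5)$, and Algorithm 1 costs $\mathcal O(t\,nsL^5)$.
\end{proof}

\subsection{Locating the Support at Large Sparsity}\label{sec:large}

When $s$ exceeds $\sqrt d$, the sparsest bursts contain fewer than $s$ entries of the window. This is too little randomness for the union bound in Lemma \ref{lem:alarm}. We replace that lemma by Fourier inversion, which gives a deterministic lower bound when $\z=0$. After the initialization, the vector $\Psi_D(\z)$ itself reveals the support.

We now redefine the parameters. Let $\kappa=\eps^2/(200L)$, let $K$ be the power of two in $[L^5,2L^5)$, and let $\rho_0$ be the largest power of two not exceeding $\eps^2/(2sK)$. Put
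\[
S=2s+2/\rho_0\asymp sL^5,\qquad M=L^7,\qquad\tau=L^8,\qquad p=L^{-15}.
\]
For each power of two $\rho\in[\rho_0,1/K]$, let $B_\rho$ contain each point of $\Z_d$ independently with probability $\rho$, independently for different $\rho$. Define
\[
\sigma_j^2=1+\kappa\sum_\rho\rho^{-1}\mathbf 1_{B_\rho}(j)\qquad\text{and}\qquad f_\rho(j)=\mathbf 1_{\{j\in B_\rho,\ |\gamma_j|^2\ge\ln2\}} .
\]
The entries of $\m$ are independent and identically distributed. If $f_\rho(j)=1$, then $|m_j|^2\ge\kappa/(2\rho)$.

\begin{algorithm}[H]
\caption{\textbf{Location by Correlation}}
\raggedright
\textbf{Inputs}\quad An $s$-sparse vector $\z$ and a number $D>0$.

\textbf{Steps}
\begin{enumerate}
\item If $\z=0$, compute $\score_\rho(j)=\avg f_\rho(j-\ell_i)\min\{y_i/D,M\}$ for all $\rho$ and $j$. Let $T_\rho$ consist of the $1/\rho$ indices with the largest $\score_\rho$, and let $T=\bigcup_\rho T_\rho$.
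\item If $\z\ne0$, let $T$ consist of $\supp\z$ and the $s$ indices outside $\supp\z$ at which $|\Psi_D(\z)|$ is largest.
\end{enumerate}
\textbf{Output}\quad $T$.
\end{algorithm}

\begin{proof}[The Proof of Theorem \ref{thm:all}]
Each probabilistic statement below fails with probability $\mathcal O(d^{-2})$, and none of the exceptional events depends on $\x$ or on the data. Since $\rho_0d\ge CL$, Chernoff's inequality gives $|B_\rho|\le2\rho d$ for all $\rho$. Then \eqref{eq:envelope} holds, so the sample is $(S,\eps)$-regular and $\|\m\|\le2\sqrt d$. The output of Algorithm 3 always has at most $S-s$ elements. We verify (L1) and (L0).

\emph{Property (L1).} Here $\z\ne0$. Rotate $\x$ so that $\langle\z,\x\rangle\ge0$, and let $\h=\x-\z$. Outside $\supp\z$, the vector $(\h+\Pi\h)/2$ is a multiple of $\x$, with coefficient at least $(1-\delta)/2\ge1/4$. Let $U_1=\supp\x\setminus T$. Among the $s$ selected indices there is a set $U_2$, disjoint from $\supp\x$, with $|U_2|=|U_1|$. Applying Lemma \ref{lem:gradient} to $U_1$ and to $U_2$, we obtain
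\[
\tfrac14\|\x_{U_1}\|\le\|(\Psi_D(\z))_{U_1}\|+\tfrac D{1000}\le\|(\Psi_D(\z))_{U_2}\|+\tfrac D{1000}\le\tfrac{2D}{1000}.
\]
Hence $\|\x_{T^c}\|\le D/100$.

\emph{Preparations for (L0).} For each $\rho$, the values $f_\rho(j)$ are independent Bernoulli variables with mean $\rho/2$. By the inequalities of Chernoff and Bernstein, their average lies in $[\rho/4,\rho]$, and $|\widehat f_\rho(k)|^2\le C\rho dL$ for all $k\ne0$. For $J\subseteq\Z_d$ with $|J|\le1/\rho$, put $F_J(\ell)=\sum_{j\in J}f_\rho(j-\ell)$. Parseval's identity gives
\begin{equation}\label{eq:moments}
\tfrac14\rho|J|\le\E_\lambda F_J\le\rho|J|\qquad\text{and}\qquad\E_\lambda F_J^2\le\rho^2|J|^2+CL\rho|J|\le CL\rho|J| .
\end{equation}

Let $\x$ be as in (L0), and rescale so that $D=1$. Put $Y(\lambda)=\min\{|V_\m\x(\lambda)|,M\}$. By \eqref{eq:moyal}, $\E_\lambda|V_\m\x|^2\le4$. Let $W=\min\{F_J,b\}$, where $b\in\{1,\tau\}$. We apply \eqref{eq:sample} to the functions $W/b$ and $WY/(bM)$, for all choices of $\rho$, $J$, and $b$. Since $n\ge CSL^{31}$, the error is at most $p$. Also $|\min\{y_i,M\}-Y(\lambda_i)|\le1$ apart from $pn$ indices. Therefore
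\begin{equation}\label{eq:scores}
\big|\avg W(\ell_i)\min\{y_i,M\}-\E_\lambda WY\big|\le\E_\lambda W+3pMb .
\end{equation}

\emph{Unselected indices have small scores.} Apply Lemma \ref{lem:contraction} with $X=(f_\rho(j-\ell))_j$ and $\varphi(t)=(t-\tau\rho)_+$, so that $B=1$ and $v=\rho$. Taking $\uu=\rho\mathbf 1_J$ and using \eqref{eq:moments}, we see that every $J$ with $|J|=1/\rho$ satisfies
\[
\avg(F_J(\ell_i)-\tau)_+\le\frac{\E_\lambda F_J^2}\tau+C\sqrt{\frac L{n\rho}}\le\frac CM .
\]
Take $J=T_\rho$ and write $F_J=\min\{F_J,\tau\}+(F_J-\tau)_+$. By \eqref{eq:scores} with $b=\tau$, followed by the Cauchy--Schwarz inequality and \eqref{eq:moments},
\[
\sum_{j\in T_\rho}\score_\rho(j)\le\E_\lambda F_JY+\E_\lambda F_J+3pM\tau+C\le C\sqrt L .
\]
By the choice of $T_\rho$, it follows that
\begin{equation}\label{eq:lowscore}
\score_\rho(j)\le C\rho\sqrt L\qquad\text{for all }j\notin T .
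\end{equation}

\emph{Few large entries have small scores.} Now let $J=\{j\notin T:K\rho\le|x_j|^2<2K\rho\}$, so that $|J|\le1/\rho$, and let $W=\min\{F_J,1\}$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\E_\lambda W\ge c\rho|J|/L$. If $W(\ell)=1$, then $f_\rho(j-\ell)=1$ for some $j\in J$, and Fourier inversion gives
\[
\frac1d\sum_{k=0}^{d-1}|V_\m\x(k,\ell)|\ge|x_jm_{j-\ell}|\ge A\coloneqq\sqrt{\kappa K/2}\ge cL^2 .
\]
Since $Y\ge|V_\m\x|-|V_\m\x|^2/(4M)$, we deduce that $\E_\lambda WY\ge A\,\E_\lambda W-1/M$. Using \eqref{eq:lowscore}, and then \eqref{eq:scores} with $b=1$, we obtain
\[
C\sqrt L\,\rho|J|\ge\sum_{j\in J}\score_\rho(j)\ge(A-1)\,\E_\lambda W-\frac1M-3pM\ge cL\,\rho|J|-\frac2M .
\]
For large $d$ this forces $\rho|J|\le1/M$, and so $\|\x_J\|^2\le2K/M$. We sum over the densities and add the entries with $|x_j|^2<K\rho_0$, of which at most $s$ are nonzero. This gives
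\[
\|\x_{T^c}\|^2\le\frac{2KL}M+sK\rho_0\le\frac4L+\frac{\eps^2}2\le\eps^2,
\]
which is (L0).

Proposition \ref{prop:outer} now gives \eqref{eq:main}. For each $\rho$ the scores form a cyclic convolution, so all of them can be found in $\mathcal O(n+dL^2)$ operations. Computing $\Psi_D(\z)$ costs $\mathcal O(nd)$. The total cost is $\mathcal O(t\,nd)$.
\end{proof}

\section{Future Work}\label{sec:future}

The constants and the powers of $\log d$ in our theorems are far too large for practical use, and we have not tested the algorithms numerically. It would be interesting to know whether $\mathcal O(s\log(d/s))$ spectrogram samples allow efficient uniform recovery, and whether the running time can be made nearly linear in $s$. Our windows are random, are tuned to $s$, and have entries of size about $\sqrt s$. We do not know an explicit window with the same properties, or whether a window of constant modulus can replace ours for signals that are sparse in space.

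\section*{Appendix}

This appendix contains the proofs omitted from Section \ref{sec:prelim}.

\begin{proof}[The Proof of Lemma \ref{lem:transfer}]
The $S$-sparse vectors in the unit ball have a $d^{-4}$-net with at most $d^S(3d^4)^{2S}$ elements. So there are at most $\mathrm e^{CSL}$ pairs $(\varphi,\uu)$ in which all members of $\uu$ belong to the net.

Fix such a pair. Conditionally on $\gamma$, the average in \eqref{eq:sample} is an average of independent variables with values in $[0,1]$. By Hoeffding's inequality, it deviates from its mean by more than $t$ with probability at most $2\mathrm e^{-2nt^2}$. By \eqref{eq:moyal} and the Cauchy--Schwarz inequality, the function $\gamma\mapsto\E_\lambda\varphi(\ell,V_\m\uu(\lambda))$ is Lipschitz with constant $\Lambda\|\sigma\|_\infty\sqrt{3/d}$. By Gaussian concentration, it deviates from its mean by more than $t$ with probability at most $2\exp(-cdt^2\Lambda^{-2}\|\sigma\|_\infty^{-2})$. A union bound proves both estimates on the net.

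On the event \eqref{eq:gamma}, moving a vector by $d^{-4}$ changes each value of its STFT by at most $\|\m\|d^{-4}\le2\|\sigma\|_\infty d^{-7/2}$. The same bound holds in expectation over $\gamma$. This extends the estimates to all triples. The proof of \eqref{eq:sample} was conditional on $\gamma$, so $\Phi$ may depend on $\gamma$ there.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:contraction}]
Let $Z$ be the supremum of $\big|\sum_i[\varphi(\langle X_i,\uu\rangle)-\E\varphi(\langle X,\uu\rangle)]\big|$ over $\|\uu\|_1\le1$, and let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor of two inside a convex increasing function. Thus, for $0<\vartheta\le1/(4B)$,
\[
\E\mathrm e^{\vartheta Z}\le\E\exp\Big(4\vartheta\max_j\Big|\sum_i\epsilon_i(X_i)_j\Big|\Big)\le2N\exp(16\vartheta^2nv),
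\]
where we used $\cosh t\le1+t^2$ for $|t|\le1$. By Markov's inequality, $Z\le CL/\vartheta+16\vartheta nv$ with probability at least $1-d^{-4}$. Now take $\vartheta=\min\{1/(4B),\sqrt{L/(nv)}\}$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:W2}]
Choose a sequence $\varphi_1,\varphi_2,\dots$ of Lipschitz functions from $\C^3$ to $[0,1]$ that determines weak convergence of probability measures. If the lemma were false, then for every $q$ there would be a counterexample $(P_q,P'_q)$ for $\eps'=1/q$ and the functions $\varphi_1,\dots,\varphi_q$. The admissible covariance matrices form a compact set. Along a subsequence, $P_q$ therefore converges weakly to a Gaussian law $P$ with second moment $3$, and so does $P'_q$. The second moments of both sequences have upper limit at most $3$. By \cite[Definition 6.8 and Theorem 6.9]{Villani}, both sequences converge to $P$ in the quadratic Wasserstein distance. The required coupling then exists for large $q$, a contradiction.
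\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} A.~S. Bandeira and D.~G. Mixon. Near-optimal phase retrieval of sparse vectors. In \emph{Wavelets and Sparsity XV}, 2013. arXiv:1308.0143.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Proc. 46th Allerton Conference}, 2008.

\bibitem{BF} I.~Bojarovska and A.~Flinth. Phase retrieval from Gabor measurements. \emph{J. Fourier Anal. Appl.}, 22, 2016. arXiv:1503.05800.

\bibitem{SUPER} S.~Cai, M.~Bakshi, S.~Jaggi, and M.~Chen. SUPER: Sparse signals with unknown phases efficiently recovered. arXiv:1401.4269, 2014.

\bibitem{CFL} P.~Chen, A.~Fannjiang, and G.-R. Liu. Phase retrieval by linear algebra. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.

\bibitem{CM} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms}, 55, 2005.

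\bibitem{Eldar} Y.~C. Eldar, P.~Sidorenko, D.~G. Mixon, S.~Barel, and O.~Cohen. Sparse phase retrieval from short-time Fourier measurements. \emph{IEEE Signal Process. Lett.}, 22, 2015. arXiv:1411.1380.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GSTV} A.~C. Gilbert, M.~J. Strauss, J.~A. Tropp, and R.~Vershynin. One sketch for all: fast algorithms for compressed sensing. In \emph{Proc. 39th ACM Symposium on Theory of Computing}, 2007.

\bibitem{GL} D.~Griffin and J.~Lim. Signal estimation from modified short-time Fourier transform. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 32, 1984.

\bibitem{IVW} M.~Iwen, A.~Viswanathan, and Y.~Wang. Robust sparse phase retrieval made easy. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.

\bibitem{JEH} K.~Jaganathan, Y.~C. Eldar, and B.~Hassibi. STFT phase retrieval: uniqueness guarantees and recovery algorithms. arXiv:1508.02820, 2015.

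\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LV} X.~Li and V.~Voroninski. Sparse signal recovery from quadratic measurements via convex programming. \emph{SIAM J. Math. Anal.}, 45, 2013.

\bibitem{LN} Y.~Li and V.~Nakos. Sublinear-time algorithms for compressive phase retrieval. arXiv:1709.02917, 2017.

\bibitem{CoSaMP} D.~Needell and J.~A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.

\bibitem{PhaseCode} R.~Pedarsani, D.~Yin, K.~Lee, and K.~Ramchandran. PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes. \emph{IEEE Trans. Inform. Theory}, 63, 2017.

\bibitem{PMVI} M.~Perlmutter, S.~Merhi, A.~Viswanathan, and M.~Iwen. Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization. arXiv:1907.10773, 2019.

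\bibitem{Rodenburg} J.~Rodenburg. Ptychography and related diffractive imaging methods. \emph{Advances in Imaging and Electron Physics}, 150, 2008.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{SPARTA} G.~Wang, L.~Zhang, G.~B. Giannakis, M.~Ak\c{c}akaya, and J.~Chen. Sparse phase retrieval via truncated amplitude flow. arXiv:1611.07641, 2016.

\bibitem{WR} F.~Wu and P.~Rebeschini. Hadamard Wirtinger flow for sparse phase retrieval. arXiv:2006.01065, 2020.

\bibitem{YPB} \c{C}.~Yapar, V.~Pohl, and H.~Boche. Fast compressive phase retrieval from Fourier measurements. arXiv:1410.7351, 2014.

\bibitem{ZCL} H.~Zhang, Y.~Chi, and Y.~Liang. Median-truncated nonconvex approach for phase retrieval with outliers. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

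\end{thebibliography}

\end{document}
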